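# A short proof that sieve-and-examine is differentially private

Claude

*Autonomous unpublished manuscript*

## Abstract

Sieve-and-examine is the mechanism behind Priv-PC, the private causal graph discovery algorithm of Wang, Pang and Song. Its privacy was derived from the sparse vector theorem and the theorem on amplification by sub-sampling. In this paper, we prove the same guarantee directly, without either theorem. After fixing all but one of the sampled records, we trap each outcome of the sieve between two noise events that are translates of each other. One comparison of these events accounts for both the noise and the sub-sampling. We also correct the error bounds and the sensitivity constant that accompany the original theorem.

## 1 Introduction

Causal graph discovery runs many independence tests on one dataset, and each test can reveal something about an individual. Wang, Pang and Song [1] limit this leakage in two stages. A *sieve* scans the tests on a random sub-sample until one appears to exceed a threshold. An *examine* step then repeats that test on the whole dataset. Their main theorem [1, Theorem 1] states that this mechanism is $\epsilon$-differentially private.

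**State-of-the-art.** The argument in [1] is brief because it cites the two substantial steps. The sparse vector theorem [2, 3] makes the scan private on a fixed sample. The amplification theorem [4, 5] then compares mixtures of output distributions over different samples. The simplest complete proof we know of establishes these two theorems in turn.

**Proposed solution.** We treat the sub-sampled scan in *a single step*. Once $m-1$ of the $m$ sampled records are fixed, each query is confined to an interval of length $\Delta$. The endpoints define an event $L$ on which the sieve *must* stop at query $k$, and an event $U$ outside which it *cannot*. Changing a record matters only if that record is sampled and the noise falls in $U\setminus L$. Since $L$ is a translate of $U$, the Laplace density bounds the probability of this gap.

**Independence tests in Priv-PC.** The other two theorems in the body of [1] concern error probabilities and the sensitivity of conditional Kendall's $\tau$. Both are false as stated in the June 2020 version. We give counterexamples and corrected statements (Section 3.3 and the appendices). The privacy proof is independent of this material.

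## 2 Preliminaries

In this section, we fix the privacy model and record the one fact about noise that we need.

### 2.1 Differential Privacy

A dataset $\mathcal D$ has rows indexed by $[n]=\{1,\dots,n\}$, and $\mathcal D_S$ consists of the rows in $S$. Queries are real-valued and ignore the order of the rows. Two datasets are *neighbors* if one is obtained from the other by replacing a record. This is the setting of the proof in [1]: the size $n$ is public, and the amplification theorem used there [5, Theorem 9] is for replacement.

**Definition 1 (Differential privacy [6]).** An algorithm $\mathcal A$ with countably many outputs is $\epsilon$-differentially private if
$$\mathbb P[\mathcal A(\mathcal D)=o]\le e^\epsilon\,\mathbb P[\mathcal A(\tilde{\mathcal D})=o]$$
for all neighbors $\mathcal D,\tilde{\mathcal D}$ and all outputs $o$.

**Definition 2 (Sensitivity).** A query $f$ is $\Delta$-sensitive if $|f(x)-f(y)|\le\Delta$ for all neighbors $x,y$ of each size at which $f$ is evaluated.

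### 2.2 Laplace Noise

The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. Moving $z$ by $v$ changes this density by a factor of at most $e^{|v|/b}$. Hence, if $Z$ has independent Laplace coordinates with scales $b_i$ and arbitrary centers, then
$$\mathbb P[Z\in A]\le \exp\Big(\sum_i |v_i|/b_i\Big)\,\mathbb P[Z\in A+v] \tag{1}$$
for every measurable set $A$ and every vector $v$ with finitely many nonzero coordinates.

## 3 Differential Privacy of Sieve-and-examine

In this section, we first state the mechanism and prove its privacy. We then turn to its use in Priv-PC and to the sensitivity of the test used there.

### 3.1 Sieve-and-examine Mechanism

> **Algorithm 1: One-off sieve-and-examine [1].**
>
> **Input:** dataset $\mathcal D$ of size $n$, $\Delta$-sensitive queries $f_1,f_2,\dots$, threshold $T$, tweak $t$, sample size $1\le m\le n$, and $\epsilon>0$.
>
> 1. Draw a uniform $m$-subset $S\subseteq[n]$. Set $\epsilon'=\ln\big(1+\frac nm(e^{\epsilon/2}-1)\big)$.
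> 2. Independently draw $\hat T\sim T-t+\mathrm{Lap}(2\Delta/\epsilon')$, each $\nu_i\sim\mathrm{Lap}(4\Delta/\epsilon')$, and $\xi\sim\mathrm{Lap}(2\Delta/\epsilon)$.
> 3. *Sieve.* Let $K$ be the first $i$ with $f_i(\mathcal D_S)+\nu_i\ge\hat T$, or $K=\infty$ if there is none.
> 4. *Examine.* Output $K$ if $K<\infty$ and $f_K(\mathcal D)+\xi\ge T$. Otherwise output $\bot$.

The query list may be finite or infinite, and we have made the case $K=\infty$ explicit. Adaptive queries are also covered. Every answer before the stop is "below", so fixing the analyst's coins fixes the list.

**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private, even if $K$ is released along with its output.*

*Proof.* Let $\mathcal D$ and $\tilde{\mathcal D}$ differ in row $j$. Draw $S$ in two stages. First take a uniform set $R$ of $m-1$ rows other than $j$. Then add row $j$ with probability $m/n$, and otherwise add a uniform row outside $R\cup\{j\}$. The set $S$ is uniform, since it contains $j$ with probability $m/n$ and treats the other rows symmetrically.

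Run the algorithm on both datasets with the same $S$ and the same noise, and let $K,\tilde K$ be the stopping indices. It suffices to prove the privacy inequality conditionally on $R$, so fix $R$.

The samples that remain possible, from either dataset, pairwise differ in at most one record. The values of $f_i$ on them therefore lie in a fixed interval $[a_i,a_i+\Delta]$. For a given $k$, define two events that depend only on the noise:
$$
\begin{aligned}
L&=\{\,a_i+\Delta+\nu_i<\hat T\ \text{ for all } i<k,\quad a_k+\nu_k\ge\hat T\,\},\\
U&=\{\,a_i+\nu_i<\hat T\ \text{ for all } i<k,\quad a_k+\Delta+\nu_k\ge\hat T\,\}.
\end{aligned}
$$
Adding $\Delta$ to $\hat T$ and $2\Delta$ to $\nu_k$ carries $U$ onto $L$. By (1), $\mathbb P[U]\le e^{\epsilon'}\mathbb P[L]$. (For $k=\infty$, omit the conditions on $\nu_k$ and shift only $\hat T$.)

On $L$ both runs have index $k$, and outside $U$ neither does. If $j\notin S$, the two indices are equal. Thus $K=k\ne\tilde K$ requires both $j\in S$ and the independent event $U\setminus L$, which gives
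$$
\mathbb P[K=k]-\mathbb P[\tilde K=k]
\le\frac mn\,\mathbb P[U\setminus L]
\le\frac mn(e^{\epsilon'}-1)\,\mathbb P[L]
\le(e^{\epsilon/2}-1)\,\mathbb P[\tilde K=k]. \tag{2}
$$
That is, $\mathbb P[K=k]\le e^{\epsilon/2}\,\mathbb P[\tilde K=k]$.

Given a finite index $k$, the output is decided by whether the independent noise $\xi$ lies in a half-line. The half-lines for the two datasets differ by a shift of at most $\Delta$. By (1), each output has conditional probabilities within a factor $e^{\epsilon/2}$ in the two runs. Given $k=\infty$, the output is $\bot$ in both. Multiplying the two factors gives $e^\epsilon$ for every pair (index, output), and summing over the index gives the same bound for the output alone. ∎

### 3.2 Priv-PC Algorithm

Priv-PC repeats the mechanism, and its test has different sensitivities at sizes $m$ and $n$. The proof allows for this. Inequality (2) uses only the sensitivity at size $m$, and the last paragraph uses only the sensitivity at size $n$. Each stage may therefore scale its noise by its own valid bound.

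A round of Priv-PC resumes from where the previous sieve stopped, even if the examine step rejected that query. This is why Theorem 1 includes the release of $K$. With fresh randomness and valid noise scales in every round, multiplying conditional probabilities shows that a procedure limited to $c$ rounds is $c\epsilon$-differentially private.

### 3.3 Independence Tests in Priv-PC

Theorem 3 of [1] gives conditional Kendall's $\tau$ a sensitivity asymptotic to $\frac92/\sqrt n$. The calculation there bounds how far $\tau$ can rise when a record is added, but $\tau$ can fall by more. Appendix B defines the statistic and proves the following sharp version.

**Theorem 2 (Sensitivity of conditional Kendall's $\tau$).** *Suppose the conditioning variables take $B$ possible values and the dataset has $n>7B/2$ records. Then $\tau$ changes by at most*
$$\frac{21/4}{\sqrt{n-7B/2}}\ \text{ when a record is added},\qquad \frac{15/2}{\sqrt{n-7B/2}}\ \text{ when a record is replaced}.$$
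*For real-valued observations and fixed $B\ge2$, both constants are optimal as $n\to\infty$.*

## 4 Evaluation

In this section, we compare proofs of Theorem 1 by asking two questions. 1) Is any strength lost? 2) Which steps disappear?

**Strength.** The noise scales, the value of $\epsilon'$ and the guarantee are exactly those of [1]. There is no restriction on $\epsilon$, on the sampling rate or on the number of queries.

**Steps.** Table 1 compares our proof with the modular proof written out using the most elementary arguments we know for its parts.

*Table 1: Work required for a complete proof.*

| Task | Modular proof | This paper |
|---|---|---|
| Threshold scan | Prove privacy for every pair of neighboring samples, by integration [2, 3] or alignment of two executions [7, 8] | Observe that $L$ is a translate of $U$ |
| Sub-sampling | Form three conditional output laws (row $j$ absent, present, or present and changed), and apply that theorem to two pairs of them [4, 5] | Draw row $j$ last, so the same $L$ and $U$ serve every sample |
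| Recombination | Bound one mixture by the other, using a minimum [4] or advanced joint convexity [5] | Bound the disagreement event in (2) |
| Examine | Shift one Laplace variable and multiply | The same |

The modular proof yields a general amplification theorem, which ours does not. The saving comes from specializing to the sieve, where one event $L$ forces the outcome for all the relevant samples at once.

## 5 Related Work

Dwork and Roth [2] give the textbook analysis of the sparse vector technique. The shift by $\Delta$ in the threshold and $2\Delta$ in the stopping query is standard. It appears in Lyu, Su and Li [3], in the coupling proof of Barthe et al. [7], and in Zhang and Kifer [8]. We borrow this shift unchanged.

On sub-sampling, the closest argument is Ullman's [4]. Balle, Barthe and Gaboardi [5] give a general and tight treatment. Our two-stage draw is a form of their comparison between samples with and without the changed row. The arithmetic in (2) parallels Ullman's, with $\mathbb P[L]$ in place of a minimum of conditional probabilities. Our contribution is the pair $L\subseteq U$, which merges the two analyses. We have not seen it used for this purpose.

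Kusner et al. [9] bound the sensitivity of unconditional Kendall's $\tau$. Dick, Gillenwater and Joseph [10, Lemma 3.2] find the exact sensitivity of a rescaled version. Our one-block calculation and first extremal example in Appendix B parallel theirs. Bhattacharjee and Tandon [11] give an $O(1/\sqrt n)$ bound for a conditional Kendall test.

## 6 Conclusion & Future Work

The privacy of sieve-and-examine follows from fixing $m-1$ sampled records and comparing two translated events. The mechanism's error and sensitivity bounds need corrections, which are also elementary. Our extremal examples for Kendall's $\tau$ use many distinct values, and we leave open the best constants for binary attributes.

## Potential Broader Impact

A short privacy proof is easier to audit. The guarantee still depends on a valid sensitivity bound, so implementations calibrated with the constant $9/2$ should be checked against Theorem 2.

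## Appendix A: Error Bound

Write $h(u)=e^{-\epsilon'u/(6\Delta)}-\frac14e^{-\epsilon'u/(3\Delta)}$. Theorem 2 of [1] makes two claims, and each fails for a single query with $t=0$.

- **Type I.** The claim is that a query with $f(\mathcal D)\ge T+\alpha$ is filtered out with probability at most $h(\alpha+t)$. Let $f$ count ones, so $\Delta=1$. Let $\mathcal D$ consist of $n=2m$ ones, and put $T=\alpha=m$. Then $f(\mathcal D_S)=T$, so the sieve rejects with probability $1/2$. However, $h(m)\to0$ as $m\to\infty$.

- **Type II.** The claim is that a query with $f(\mathcal D)\le T-\alpha$, where $\alpha\ge t$, survives with probability at most $h(\alpha-t)e^{-2\epsilon\alpha/\Delta}$. Take $m=n$ and $f(\mathcal D)=T-\alpha$. The query survives whenever $\hat T\le T$, $\nu_1\ge\alpha$ and $\xi\ge\alpha$. This event has probability $\frac18e^{-5\epsilon\alpha/(8\Delta)}$, which exceeds the claimed bound for large $\alpha$.

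The argument of [1] works once we include the sampling error and correct the Laplace tail.

**Theorem 3 (Error bound).** *Let $t,\eta\ge0$, and suppose $\mathbb P[\,|f_i(\mathcal D_S)-f_i(\mathcal D)|>\eta\,]\le\beta$.*

- *If $f_i(\mathcal D)\ge T+\alpha$ and $\alpha+t\ge\eta$, the probability that the sieve reaches and rejects $f_i$ is at most $\beta+h(\alpha+t-\eta)$.*
- *If $f_i(\mathcal D)\le T-\alpha$ and $\alpha\ge t+\eta$, the probability of output $i$ is at most $\frac12e^{-\epsilon\alpha/(2\Delta)}\big(\beta+h(\alpha-t-\eta)\big)$.*

*Proof.* Put $\rho=\hat T-T+t$. For $u\ge0$, the event $\rho-\nu_i\ge u$ requires $\rho\ge u/3$ or $-\nu_i\ge2u/3$. These are independent events, each of probability $\frac12e^{-\epsilon'u/(6\Delta)}$, so their union has probability $h(u)$. By symmetry, the same bound holds for $\nu_i-\rho\ge u$.

Outside the sampling event of probability at most $\beta$, the first error requires $\rho-\nu_i\ge\alpha+t-\eta$, and the second requires $\nu_i-\rho\ge\alpha-t-\eta$. The second error also always requires the independent event $\xi\ge\alpha$, which has probability $\frac12e^{-\epsilon\alpha/(2\Delta)}$. ∎

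## Appendix B: Sensitivity of Kendall's $\tau$

**Definition 3 (Conditional Kendall's $\tau$).** Split the records into $B$ blocks according to the conditioning variables. Let block $b$ have $n_b$ records, and let $s_b$ be its number of concordant pairs minus its number of discordant pairs. Tied pairs may be counted as discordant or ignored. Set
$$
w(r)=\frac{9r(r-1)}{2(2r+5)},\qquad W=\sum_b w(n_b),\qquad N=\sum_b\frac{9|s_b|}{2n_b+5},\qquad \tau=\frac N{\sqrt W}.
$$

This is [1, Definition 6] with the factor $n_b(n_b-1)$ cancelled in each term of the numerator.

*Proof of Theorem 2.* Since $2|s_b|\le n_b(n_b-1)$, we have $0\le N\le W$. Since $r(r-1)\ge(r+\frac52)(r-\frac72)$, we have $w(r)\ge\frac94(r-\frac72)$. Every dataset with at least $n$ records therefore satisfies
$$\sqrt W\ge\tfrac32\sqrt{n-7B/2}. \tag{3}$$

Add a record to a block of size $r$, changing its score from $s$ to $s'$, where $|s'-s|\le r$. Put $Q=(2r+5)(2r+7)$. Then $W$ increases by $\delta=9r(r+6)/Q\in[0,\frac94]$, and $N$ changes by
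$$
\frac{9(|s'|-|s|)}{2r+7}-\frac{18|s|}{Q}\ \in\ \Big[-\frac{9r(3r+4)}Q,\ \frac{9r(2r+5)}Q\Big]\ \subseteq\ [-3\delta,\,2\delta].
$$
Hence, for any fixed $\lambda\in[0,\frac12]$, an addition changes $N-\lambda W$ by an amount in the interval
$$I=\tfrac94\,[-3-\lambda,\ 2-\lambda].$$

Now label the two datasets being compared so that $W\le W'$. Then
$$
\sqrt{W'}\,(\tau'-\tau)=(N'-\lambda W')-(N-\lambda W),\qquad\text{where }\ \lambda=\frac{N}{W+\sqrt{WW'}}\in[0,\tfrac12]. \tag{4}
$$
For an addition, the right side lies in $I$, so its absolute value is at most $63/8$. For a replacement, both datasets arise by adding a record to their common part. The right side is then a difference of two points of $I$, so its absolute value is at most $45/4$. Applying (3) to $W'$ gives both bounds.

For optimality under addition, put the observations $(1,1),\dots,(n,n)$ in one block and add $(n+1,0)$ to it. Then $N'-N\to-27/4$, $W'-W\to9/4$, $\lambda\to1/2$ and $W'\sim9n/4$. By (4), $\sqrt n\,|\tau'-\tau|\to21/4$.

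For optimality under replacement, split $n-1$ records as evenly as possible into two perfectly concordant blocks. In one dataset, the last record joins the first block and is discordant with all of it. In the other, it joins the second block and is concordant with all of it. Then $|N'-N|\to\frac{27}4+\frac92=\frac{45}4$, $W'-W\to0$ and $W'\sim9n/4$. By (4), $\sqrt n\,|\tau'-\tau|\to15/2$. ∎
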